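# Metric Regularity and Lipschitzian Stability with Non-Lipschitzian Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coderivative conditions for Lipschitzian stability of variational systems admit bases that are merely continuous. We ask what stability then demands of the decision space $Y$, the range space $Z$, and the base. Let $Y$ be any infinite-dimensional Banach space and $Z\ne\{0\}$ any separable Banach space. We construct a globally metrically regular mapping from $Y$ onto $Z$ that is Hölder continuous of every order less than one on bounded sets. Order one cannot be reached in general. We also show that every continuous base that is equicontinuous in the decision variable can be uniformly approximated by continuous bases whose equations are Lipschitz stable at all their solutions. This approximation theorem fails for every finite-dimensional $Y$.

**Key words:** Hölder continuity, infinite-dimensional spaces, Lipschitzian stability and metric regularity, nonlinear quotients, variational systems

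## 1. Introduction

This paper studies stability of solutions to parametric generalized equations

$$0\in f(x,y)+Q(x,y), \tag{1.1}$$

where $x$ is a parameter, the decision variable $y$ belongs to a Banach space $Y$, and the values lie in a Banach space $Z$. Following Mordukhovich [11], we call the single-valued part $f$ the *base* and the set-valued part $Q$ the *field*.

When the base is smooth and the field is zero, stability under all right-hand side perturbations amounts to surjectivity of $\nabla_yf$. This restricts the spaces as well as the base, since $Z$ must be isomorphic to a quotient of $Y$. The coderivative analysis of [11] needs no derivative. Its Theorem 3.3 characterizes the Lipschitz-like property of arbitrary closed-graph mappings between Asplund spaces, and its Theorems 4.1 and 4.3 allow the base to be merely continuous. The characterization displays no relation between the spaces, and one may ask whether it hides one. *Can a continuous equation with unknowns in $\ell_2$ and values in $c_0$ be Lipschitz stable? If so, how close to Lipschitzian can its base be, and how exceptional are such bases?*

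The closest known results come from nonlinear Banach space theory, where global metric regularity is called the co-Lipschitz property. Bates, Johnson, Lindenstrauss, Preiss, and Schechtman [4] proved that every uniform quotient of $L_p$, $1<p<\infty$, is isomorphic to a linear quotient. Thus a globally regular, uniformly continuous mapping on $\ell_2$ must have a Hilbertian range. Every separable $Z$ is a Lipschitz quotient of $Y$ when $Y$ is separable and contains $\ell_1$ [8]. Without a linear rate of openness there is much more freedom: each infinite-dimensional $Y$ has Lipschitzian surjections onto all separable $Z$ [3], and all separable infinite-dimensional Banach spaces are homeomorphic [10]. Approximation by smooth mappings with surjective derivatives was established in [1] for separable Hilbert $Y$ and finite-dimensional $Z$. It was extended in [2] to several classes of smooth spaces $Y$, with $Z$ a quotient of $Y$.

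We obtain the following answers for *every* infinite-dimensional $Y$ and *every* separable $Z$.

- There is a globally metrically regular mapping from $Y$ onto $Z$ that is Hölder continuous of every order $\alpha<1$ on bounded sets (Theorem 3.6). For $Y=\ell_2$ and $Z=c_0$, at least a logarithmic loss against Lipschitz continuity is unavoidable, even locally (Proposition 3.7).
- Every continuous base that is equicontinuous in $y$ can be uniformly approximated by continuous bases whose equations are Lipschitz stable at all solutions (Theorem 4.2). In particular, everywhere metrically regular continuous mappings are dense among all continuous mappings from $Y$ to $Z$.

Section 2 collects the preliminary material. Section 3 constructs regular single-valued mappings as limits of regular multifunctions with shrinking values. Section 4 applies the construction to variational systems.

All Banach spaces are real. Unless stated otherwise, $Y$ is infinite-dimensional and $Z\neq\{0\}$ is separable. We write $B$ for the closed unit ball of $Z$, $U(y,t)$ for the closed ball in $Y$ with center $y$ and radius $t$, and $a^+:=\max\{a,0\}$. The letter $C$ denotes absolute constants that may change from line to line.

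## 2. Basic Definitions and Preliminaries

A multifunction $S$ from a metric space $X$ to $Y$ is *Lipschitz-like* around $(\bar x,\bar y)\in\operatorname{gph}S$ if there is $\ell\ge0$ such that $\operatorname{dist}(y;S(x'))\le\ell\, d(x,x')$ whenever $x,x'$ are near $\bar x$ and $y\in S(x)$ is near $\bar y$. A continuous mapping $f\colon Y\to Z$ is *metrically regular* around $\bar y$ with modulus $\mu$ if

$$\operatorname{dist}(y;f^{-1}(z))\le\mu\|z-f(y)\| \tag{2.1}$$

for all $(y,z)$ near $(\bar y,f(\bar y))$. This is equivalent to the Lipschitz-like property of $f^{-1}$ around $(f(\bar y),\bar y)$. Regularity is *global* if (2.1) holds for all $y$ and $z$.

The *slope* of a real function $\varphi$ on a metric space is

$$|\nabla\varphi|(y):=\limsup_{u\to y}\frac{(\varphi(y)-\varphi(u))^+}{d(y,u)}.$$

We use the following standard consequence of Ekeland's principle; cf. [7].

**LEMMA 2.1.** *Let $\varphi$ be continuous on a complete metric space, and let $\varphi(y)<mt$ with $m,t>0$. Suppose that $|\nabla\varphi|(u)\ge m$ whenever $d(y,u)<t$ and $\varphi(u)>0$. Then $\varphi(u)\le0$ for some $u$ with $d(y,u)<t$.*

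*Proof.* Take $m'\in(\varphi(y)^+/t,m)$. Ekeland's principle gives $u$ with $m'd(y,u)\le\varphi(y)^+$ and $|\nabla\varphi^+|(u)\le m'$. Hence $d(y,u)<t$, and $\varphi(u)>0$ is impossible. □

If a positive function $\beta$ on $Y$ is locally bounded away from zero and $\ell>0$, then

$$y\mapsto\inf_{u\in Y}\{\beta(u)+\ell\|y-u\|\} \tag{2.2}$$

is a positive $\ell$-Lipschitzian minorant of $\beta$.

A *path* is a Lipschitzian mapping $\gamma\colon[0,1]\to Y$; we use the same letter for its image. A metric $d$ on $Y$ is *admissible* if it is a length metric and $\|y-u\|\le d(y,u)\le\Lambda\|y-u\|$ for some $\Lambda$. When such a metric is specified, slopes and integrals $\int_\gamma\kappa\,ds$ refer to it.

Infinite dimensionality enters through the Josefson–Nissenzweig theorem [9, 12]: the dual of an infinite-dimensional Banach space contains a weak\* null sequence of unit vectors. Its use for building nonlinear surjections goes back to [3].

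**LEMMA 2.2.** *There is a biorthogonal sequence $(e_k,e_k^*)$ in $Y\times Y^*$ with*

$$\|e_k\|\le3,\qquad\|e_k^*\|\le2,\qquad e_k^*\xrightarrow{w^*}0. \tag{2.3}$$

*Proof.* Let $y_n^*$ be weak\* null unit vectors. Suppose that the pairs with $j<k$ have been chosen, and let $M$ be the span of their functionals. If a subsequence of $(y_n^*)$ stays within distance $a$ of $M$, compactness gives $y^*\in M$ with $\limsup\|y_n^*-y^*\|\le a$ along a further subsequence. Weak\* lower semicontinuity yields $\|y^*\|\le a$, and so $a\ge1/2$.

We may therefore take $n\ge k$ such that $\operatorname{dist}(y_n^*;M)>1/3$ and the functional $u^*:=\sum_{j<k}\langle y_n^*,e_j\rangle e_j^*$ has norm at most $1/k$. Then $e_k^*:=y_n^*-u^*$ vanishes at the earlier vectors, and its restriction to the common kernel of $M$ has norm greater than $1/3$. Choose $e_k$ in this kernel with $\langle e_k^*,e_k\rangle=1$ and $\|e_k\|\le3$. □

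Note that $e_k^*\to0$ uniformly on compact sets, and that (2.3) passes to subsequences.

## 3. Construction of Metrically Regular Mappings

We work with regular multifunctions whose values are bi-Lipschitzian copies of a ball.

**DEFINITION 3.1.** Let $d$ be admissible, let $\kappa\colon Y\to(0,\infty)$ be continuous, and let $0<D\le1$. A *tube of width $D$ and rate $\kappa$* is a pair of continuous mappings $\psi\colon Y\times B\to\mathbb R$ and $\Psi\colon Y\times B\to B$ such that:

(i) $\psi(y,\cdot)$ is 1-Lipschitzian, and $\Psi(y,B)=N(y):=\{z\in B\mid\psi(y,z)\le0\}$;

(ii) $|\nabla\psi(\cdot,z)|(y)\ge\kappa(y)$ whenever $\psi(y,z)>0$;

(iii) $\frac13D\|b-b'\|\le\|\Psi(y,b)-\Psi(y,b')\|\le120D\|b-b'\|$ for all $b,b'\in B$.

The construction alternates two operations. One surrounds an approximately regular mapping by a thin tube. The other selects from a tube a mapping that is approximately regular on a much finer scale. The first operation uses the dynamic programming principle.

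**LEMMA 3.2.** *Let $d,\kappa,D$ be as above, and let $g\colon Y\to B$ be continuous. Suppose that for any $y\in Y$ and $z\in B$ with $\|z-g(y)\|>D$ there is a path $\gamma$ starting at $y$ such that*

$$\operatorname{diam}g(\gamma)\le D,\qquad\|z-g(\gamma(1))\|+\int_\gamma\kappa\,ds<\|z-g(y)\|. \tag{3.1}$$

*Then there is a tube of width $D$ and rate $\kappa$ with $N(y)\subset g(y)+9DB$ and*

$$\|\Psi(y,b)-\Psi(u,b)\|\le C\Big(\int_\gamma\kappa\,ds+\operatorname{diam}g(\gamma)\Big) \tag{3.2}$$

*for every path $\gamma$ from $y$ to $u$. Each translation of $Y$ that preserves $d$, $\kappa$, and $g$ also preserves $\Psi$.*

*Proof.* Define

$$\operatorname{cost}(\gamma):=\int_\gamma\kappa\,ds+2\big(\operatorname{diam}g(\gamma)-D\big)^+,$$

$$\psi(y,z):=\inf_{\gamma(0)=y}\big\{\|z-g(\gamma(1))\|+\operatorname{cost}(\gamma)\big\}-7D.$$

This function is 1-Lipschitzian in $z$. Concatenating paths gives, for any $\gamma$ from $y$ to $u$,

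$$|\psi(y,z)-\psi(u,z)|\le\int_\gamma\kappa\,ds+2\operatorname{diam}g(\gamma). \tag{3.3}$$

To verify (ii), let $\psi(y,z)>0$. The constant path shows that $\|z-g(y)\|>7D$, so by (3.1) the infimum is strictly less than $\|z-g(y)\|$. Since $g$ is continuous, the endpoints of all sufficiently good paths are bounded away from $y$. For small $s>0$ take an $s^2$-optimal path, and let $u$ be its first point with $d(y,u)=s$. The remaining part of the path gives

$$\psi(u,z)\le\psi(y,z)+s^2-s\inf_{d(y,w)\le s}\kappa(w).$$

Letting $s\downarrow0$ proves (ii).

We turn to the shape of $N(y)$. A path with $\operatorname{cost}(\gamma)>\operatorname{diam}g(\gamma)$ is worse than the constant path for every $z$. All other paths satisfy $\operatorname{cost}(\gamma)\le\operatorname{diam}g(\gamma)\le2D$. Hence $\psi(y,z)\ge\|z-g(y)\|-9D$, which proves the asserted inclusion.

Put $c(y):=(1-D)g(y)$, so that $c(y)+DB\subset B$. For each of the retained paths, the convex function $z\mapsto\|z-g(\gamma(1))\|+\operatorname{cost}(\gamma)$ is at most $6D$ on $c(y)+DB$. Therefore

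$$\psi\big(y,(1-\lambda)z+\lambda w\big)\le(1-\lambda)\psi(y,z)-\lambda D \tag{3.4}$$

for $z\in B$, $w\in c(y)+DB$, and $\lambda\in[0,1]$. Thus the closed set $A(y):=(N(y)-c(y))/D$ lies between $B$ and $10B$ and is star-shaped with respect to every point of $B$. If $s:=\psi(y,z)>0$, then $\|z-c(y)\|\le s+10D$. Taking $w=c(y)$ and $\lambda=s/(s+D)$ in (3.4), we obtain

$$\operatorname{dist}(z;N(y))\le10\,\psi(y,z)^+. \tag{3.5}$$

Let $p_y$ be the Minkowski functional of $A(y)$. It satisfies $\|b\|/10\le p_y(b)\le\|b\|$. It is also 1-Lipschitzian, because $A(y)$ is a union of convex sets containing $B$. Hence $|p_y(b)-p_u(b)|\le H\|b\|$, where $H$ is the Hausdorff distance between $A(y)$ and $A(u)$. The radial mapping

$$J_y(b):=\frac{\|b\|}{p_y(b)}\,b,\qquad J_y(0):=0,$$

takes $B$ onto $A(y)$. By the preceding bounds it is 120-Lipschitzian, its inverse $w\mapsto p_y(w)w/\|w\|$ is 3-Lipschitzian, and $\|J_y-J_u\|\le100H$ on $B$. Set $\Psi(y,b):=c(y)+DJ_y(b)$. Then (i) and (iii) hold, while (3.2) follows from (3.3) and (3.5). The invariance assertion is clear from the formulas. □

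The second operation needs a mapping into $B$ that acts as a switch. From any point, a short motion must be able to change its value to a prescribed nearby one and freeze it on a translate of a given compact set.

**LEMMA 3.3.** *Let $(e_k,e_k^*)$ be a biorthogonal sequence satisfying (2.3), and let $E$ be the linear span of the $e_k$. Let $0<\eta\le1$, and let $\rho\colon Y\to(0,\infty)$ be Lipschitzian with modulus $10^{-5}\eta$. Then there is a locally Lipschitzian $\Theta\colon Y\to B$ with the following property.*

*Let $K$ be a compact set containing $y$ on which $|\rho-\rho(y)|\le\rho(y)/4$. Let $b\in B$ satisfy $\|b-\Theta(y)\|\le\eta$, and let $\zeta>0$. Then there is a polygonal path $\pi$ in $y+E$, from $y$ to some $y+v$, such that:*

(a) *$\pi$ has length at most $60\rho(y)$, and $\operatorname{diam}\Theta(\pi)\le8\eta$;*

(b) *$\Theta$ is constant on $K+v$, with value within $\zeta$ of $b$.*

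*If $\rho$ is constant, then in addition $\Theta\circ\pi$ has length at most $8\eta$, $\Theta$ is $(128/\rho)$-Lipschitzian, and $\Theta(y)$ depends only on the numbers $\langle e_k^*,y\rangle$.*

*Proof.* Take a countable dense subset of $B$ containing $0$, and list it as a sequence $(z_i)$ in which each element occurs infinitely often. Call $z_i$ the *label* of $i$, and write $z_i=\|z_i\|n_i$ with $\|n_i\|=1$. Call a pair $(i,j)$ *close* if

$$\min\{\|z_i\|,\|z_j\|\}\,\|n_i-n_j\|\le\eta.$$

Put $\chi_{ij}:=1/2$ for close pairs and $\chi_{ij}:=1$ otherwise. For $\xi\in c_0$ let $\bar\xi_i:=\min\{1,\xi_i^+\}$ and

$$p_i(\xi):=\|z_i\|\min\Big\{1,\ 4\Big(\bar\xi_i-\sup_{k>i}\bar\xi_k-\tfrac12\Big)^+\Big\}.$$

These functions are 8-Lipschitzian, and at most one of them is nonzero at any $\xi$. We call their sum the *amplitude* of $\xi$. For two sequences $\xi,\xi'\in c_0$, called *registers*, define

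$$\theta(\xi,\xi'):=\sum_ip_i(\xi)n_i+\sum_jp_j(\xi')n_j-\sum_{i,j}\chi_{ij}\min\{p_i(\xi),p_j(\xi')\}(n_i+n_j).$$

Each sum has at most one nonzero term. Hence $\theta$ is 64-Lipschitzian as a function of the truncated sequences $\bar\xi,\bar\xi'$ in the supremum norm. If the amplitudes are $p\ge q$, attained at indices $i$ and $j$, then

$$\theta=\begin{cases}p\,n_i+\frac q2(n_j-n_i)&\text{if }(i,j)\text{ is close},\\[2pt](p-q)\,n_i&\text{otherwise}.\end{cases} \tag{3.6}$$

In particular $\theta\in B$. Define $\Theta(u)$ by evaluating $\theta$ at $\xi_k=\langle e_{2k-1}^*,u\rangle/\rho(u)$ and $\xi_k'=\langle e_{2k}^*,u\rangle/\rho(u)$.

We construct $\pi$ with the denominator frozen at $\rho(y)$. By biorthogonality, moving along one of the vectors $e_k$ changes exactly one register coordinate. Call an index of a register *fresh* if it exceeds all indices used so far in that register, and if all coordinates from this index on are at most $1/8$ in absolute value throughout $K$. Fresh indices with any given label always exist.

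To *raise* a fresh index $k$ means to increase its coordinate continuously by $2$. This takes a segment of length at most $6\rho(y)$. During a raise the amplitude first decreases monotonically to zero with its index unchanged. It then increases to $\|z_k\|$ with the new index $k$.

First we empty one register. By symmetry, assume that $p\ge q$. If $q=0$ or $(i,j)$ is close, raise a fresh index with label $0$ in the second register. By (3.6), $\theta$ travels a length at most $\eta/2$. Otherwise, raise such indices in both registers, timed so that $p$ and $q$ decrease by equal amounts. When $q$ reaches zero, stop the first raise and complete the second. In this case $\theta$ does not move.

Next suppose that one amplitude is zero, so that the current value is $p\,n_i$. We show how to pass to any label $z_l$ with $\|z_l-p\,n_i\|\le\eta/2$. Note that $\big|\|z_l\|-p\big|\le\eta/2$ and

$$\|z_l\|\,\|n_l-n_i\|\le\|z_l-p\,n_i\|+\big|\|z_l\|-p\big|\le\eta,$$

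so $(i,l)$ is close. Raise a fresh index with label $z_l$ in the empty register, and then a fresh index with label $0$ in the other one. The motion has three phases: the smaller amplitude increases, the larger one passes from $p$ to $\|z_l\|$, and the smaller one decreases. By (3.6), each phase contributes at most $\eta/2$ to the length traveled by $\theta$. At the end $\theta=z_l$, and again one amplitude is zero.

After the emptying step the value is within $3\eta/2$ of $b$. Four such passages therefore bring it within $\zeta$ of $b$. Altogether we have made at most ten raises, and $\theta$ has traveled a length at most $7\eta$.

It remains to restore the true denominator. Along $\pi$ this multiplies the registers by a factor within $120\cdot10^{-5}\eta$ of $1$. The truncated coordinates change by at most twice this number, so $\theta$ changes by less than $\eta/2$. This proves (a).

On $K+v$ we have $\rho(y)/2\le\rho\le3\rho(y)/2$. There the last raised coordinate of each register is at least $1$, and all later coordinates are at most $1/4$. Hence $\Theta$ equals the final label throughout $K+v$, which proves (b). The assertions for constant $\rho$ follow directly from the construction. □

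Inserting the switch into a tube gives the second operation.

**LEMMA 3.4.** *Let $(\psi,\Psi)$ be a tube of width $D$ and rate $\kappa$ for an admissible metric $d$. Assume that $d$ is invariant under translations by $E$ and that the $d$-length of each segment parallel to $E$ equals its norm length. Let $0<D'\le D$, $0<\delta\le1/32$, and $\eta:=10^{-4}D'/D$. With $\rho$ and $\Theta$ as in Lemma 3.3, put $g(y):=\Psi(y,\Theta(y))$.*

*Fix $y\in Y$ and $t>0$. Suppose that whenever $d(y,u)\le2t$, $b\in B$, $v\in E$, and $\|v\|\le60\rho(y)$, one has*

$$\begin{gathered}|\kappa(u)-\kappa(y)|\le\delta\kappa(y),\qquad|\rho(u)-\rho(y)|\le\rho(y)/4,\qquad60\rho(y)\le\delta t,\\ \kappa(y)t+\|\Psi(u,b)-\Psi(y,b)\|\le10^{-5}D',\\ \|\Psi(u+v,b)-\Psi(u,b)\|\le\delta\kappa(y)t.\end{gathered} \tag{3.7}$$

*Then for each $z\in B$ with $\|z-g(y)\|>D'$ there is a path $\gamma$ starting at $y$, of $d$-length at most $(1+\delta)t$, such that*

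$$\operatorname{diam}g(\gamma)\le D',\qquad\|z-g(\gamma(1))\|\le\|z-g(y)\|-(1-4\delta)\kappa(y)t. \tag{3.8}$$

*If $\rho$ is constant, then $\Theta\circ\gamma$ has length at most $8\eta$.*

*Proof.* Let $z'$ be the point of $[g(y),z]$ at distance $(1-2\delta)\kappa(y)t$ from $g(y)$. Since $g(y)\in N(y)$, we have $\psi(y,z')<(1-\delta)\kappa(y)t$. Lemma 2.1 gives $u$ and $b\in B$ with $d(y,u)<t$ and $z'=\Psi(u,b)$. By Definition 3.1(iii) and (3.7),

$$\|b-\Theta(y)\|\le\frac3D\big(\|\Psi(y,b)-\Psi(u,b)\|+\|z'-g(y)\|\big)\le\eta.$$

Choose a path $\beta$ from $y$ to $u$ of $d$-length less than $t$. Apply Lemma 3.3 with $K=\beta$ and $\zeta=\delta\kappa(y)t/(120D)$, and let $\gamma$ be $\pi$ followed by $\beta+v$.

The $d$-length of $\gamma$ is at most $(1+\delta)t$, and $\Theta$ is constant on its second part. Thus

$$\operatorname{diam}g(\gamma)\le2\cdot10^{-5}D'+120D\cdot8\eta\le D'.$$

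Finally, the last line of (3.7) and the choice of $\zeta$ give $\|g(u+v)-z'\|\le2\delta\kappa(y)t$. This proves (3.8). □

We now iterate the two operations. For $0<s\le1/100$ put

$$\omega(s):=s\exp\Big(C\sqrt{\log(1/s)}\,\log\log(1/s)\Big),$$

where $C$ is a sufficiently large absolute constant. Note that $\omega(s)=o(s^\alpha)$ as $s\downarrow0$ for every $\alpha<1$.

**THEOREM 3.5.** *Let $\sigma\colon Y\to[1/3,1]$ be locally Lipschitzian, and let $\kappa\colon Y\to(0,\infty)$ be continuous. Suppose that $|\nabla(-\sigma)|(y)\ge\kappa(y)$, in the norm metric, whenever $\sigma(y)<1$. Then there is a continuous $g\colon Y\to B$ with $\|g\|\le\sigma+1/10$ such that, for all $y\in Y$ and $m,t>0$,*

$$\big[\,z\in B,\ \ \|z-g(y)\|<mt,\ \ \kappa\ge2m\text{ on }U(y,t)\,\big]\ \Longrightarrow\ z\in g(U(y,t)). \tag{3.9}$$

*If $\sigma\equiv\kappa\equiv1$, then $g$ can be chosen so that $\|g(y)-g(u)\|\le\omega(\|y-u\|)$ for $0<\|y-u\|\le1/100$.*

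*Proof.* Set

$$D_k:=100^{-k^2},\qquad\delta_k:=\frac1{32k^2},\qquad\kappa_k:=\kappa\prod_{j=1}^k(1-8\delta_j)\ge\frac\kappa2.$$

We construct tubes $(\psi_k,\Psi_k)$ of width $D_k$ and rate $\kappa_k$ for admissible metrics $d_k$. Start from the norm metric $d_0$ and the tube

$$\psi_0(y,z):=\|z\|-\sigma(y),\qquad\Psi_0(y,b):=\sigma(y)b.$$

To pass from $k$ to $k+1$, we apply Lemma 3.4 with $D'=D_{k+1}$ and $\delta=\delta_{k+1}$. It produces $g_{k+1}:=\Psi_k(\cdot,\Theta_{k+1}(\cdot))$. We shall choose $d_{k+1}$ so that the paths of that lemma have $d_{k+1}$-length at most $(1+2\delta)t$. Since

$$(1-8\delta)(1+\delta)(1+2\delta)<1-4\delta,$$

(3.8) then implies (3.1) with rate $\kappa_{k+1}$, and Lemma 3.2 supplies the next tube. It remains to choose the parameters.

*The general case.* Keep the norm metric at every step. By induction and (3.2), $\Psi_k(\cdot,b)$ is locally Lipschitzian, uniformly in $b$. Take $\rho(y):=t(y)^3$, where $t(\cdot)$ is positive, $(1/100)$-Lipschitzian, and at most $10^{-5}\eta$. Then $\rho$ has the required Lipschitz modulus and satisfies the second inequality in (3.7). The other inequalities hold as soon as $t(y)$ is below a threshold that is locally bounded away from zero. A suitable $t(\cdot)$ therefore exists by (2.2).

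*The case $\sigma\equiv\kappa\equiv1$.* Here we change the metric so that short paths have small oscillation of all the earlier switches. This controls the growth of the Lipschitz constants.

Split the sequence of Lemma 2.2 into infinitely many subsequences, with spans $E_1,E_2,\dots$. Build $\Theta_j$ from the $j$th subsequence with a constant $\rho$. Then $\Theta_j$ is invariant under translations by $E_i$ for $i\ne j$. Let $d_k$ be the length metric generated by

$$\|y-u\|+\sum_{j=1}^k\varepsilon_j\|\Theta_j(y)-\Theta_j(u)\|,$$

with weights $\varepsilon_j>0$ chosen below. By induction, $d_k$ and $\Psi_k$ are invariant under $E_i$ for $i>k$, and segments parallel to these spaces keep their norm length.

Suppose that $d_k(y,u)\le\Lambda_k\|y-u\|$ and that all the mappings $\Psi_k(\cdot,b)$ are $V_k$-Lipschitzian for $d_k$, where $V_k\ge1$. Initially $V_0=\Lambda_0=1$. Take

$$t:=\frac{10^{-5}D_{k+1}}{3V_k},\qquad\rho:=\frac{\delta t}{60},\qquad\varepsilon_{k+1}:=\frac{\delta t}{8\eta}=\frac{\delta D_k}{240V_k}.$$

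Then (3.7) holds, its last left-hand side being zero. The paths of Lemma 3.4 have $d_{k+1}$-length at most $(1+\delta)t+8\eta\varepsilon_{k+1}=(1+2\delta)t$, as required.

For $d_{k+1}$ the mapping $g_{k+1}$ is Lipschitzian with modulus $\max\{V_k,120D_k/\varepsilon_{k+1}\}$. By (3.2) and the bound $128/\rho$ for $\Theta_{k+1}$, we may take

$$V_{k+1}=CV_k/\delta_{k+1},\qquad\Lambda_{k+1}=\Lambda_k+CD_k/D_{k+1},$$

with $V_{k+1}$ serving for both $g_{k+1}$ and $\Psi_{k+1}$. Thus $g_k$ is Lipschitzian in norm with modulus

$$V_k\Lambda_k\le\exp\big(Ck\log(k+1)\big). \tag{3.10}$$

*Passage to the limit.* In both cases $\|g_1\|\le\sigma$, and for $k\ge1$ we have

$$g_{k+1}(y)\in N_k(y)\subset g_k(y)+9D_kB.$$

Hence $g_k$ converges uniformly to a continuous $g\colon Y\to B$ with $\|g-g_k\|\le10D_k$. In particular $\|g\|\le\sigma+1/10$.

Assume the premise of (3.9). Choose positive numbers $t_0,t_1,\dots$ with sum at most $t$ and with $\|z-g(y)\|<mt_0$. Put $y_0:=y$. If $\|z-g(y_j)\|<mt_j$, then for all large $k$

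$$\psi_k(y_j,z)\le\|z-g_{k+1}(y_j)\|<mt_j.$$

Lemma 2.1 gives $y_{j+1}$ with $\|y_{j+1}-y_j\|<t_j$ and $z\in N_k(y_{j+1})$. Taking $k$ large enough, we get $\|z-g(y_{j+1})\|\le19D_k<mt_{j+1}$. The points $y_j$ converge in $U(y,t)$ to a preimage of $z$, which proves (3.9).

Finally, in the second case let $0<s:=\|y-u\|\le1/100$, and take the least $k$ with $D_k\le s$. Then $k\le1+\sqrt{\log(1/s)}$, and (3.10) yields

$$\|g(y)-g(u)\|\le(20+V_k\Lambda_k)s\le\omega(s).\qquad\square$$

The first main result follows by letting the ball expand.

**THEOREM 3.6.** *Let $Y$ be an infinite-dimensional Banach space and $Z$ a separable Banach space. Then there is a mapping $f$ from $Y$ onto $Z$ such that*

$$\operatorname{dist}(y;f^{-1}(z))\le\|z-f(y)\|\quad\text{for all }y\in Y,\ z\in Z,$$

*and whose modulus of continuity on each bounded set is $O(\omega)$. In particular, $f$ is Hölder continuous of every order $\alpha<1$ on bounded sets.*

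*Proof.* The space $Y$ is isomorphic to $\mathbb R\times Y_0$ with the sum norm, where $Y_0$ is a closed hyperplane. Theorem 3.5 with $\sigma\equiv\kappa\equiv1$ gives $g\colon Y_0\to B$ with modulus $\omega$ such that $\operatorname{dist}(u;g^{-1}(b))\le2\|b-g(u)\|$ for all $u\in Y_0$ and $b\in B$. Put

$$f(s,u):=(1+|s|)g(u).$$

Given $z\in Z$, let $\Delta:=\|z-f(s,u)\|$, and choose $s'$ with $|s'-s|=\Delta$ and $|s'|=|s|+\Delta$. Then $b:=z/(1+|s'|)$ belongs to $B$, and $\|b-g(u)\|\le2\Delta$. Hence $\operatorname{dist}((s,u);f^{-1}(z))\le5\Delta$. Return to the original norm and multiply $f$ by a sufficiently large constant. □

By the theorem of [4] quoted in Section 1, one cannot require uniform continuity on all of $Y$ in Theorem 3.6. The range of Hölder exponents cannot be enlarged either, even locally and between Asplund spaces. This follows by the standard device of lifting trees.

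**PROPOSITION 3.7.** *Let $f\colon\ell_2\to c_0$ be metrically regular around $\bar y$, and let its modulus of continuity near $\bar y$ be $O(s\log^\beta(1/s))$ with $\beta\ge0$. Then $\beta\ge1/2$.*

*Proof.* Let $\mu>0$ be a modulus in (2.1), and fix a small $a>0$. Embed the complete binary tree of depth $n$, with edges of length $a/n$, isometrically into $c_0$ with its root at $f(\bar y)$. Starting from $\bar y$, use (2.1) to choose preimages of the successive vertices so that the preimages of adjacent vertices are at most $2\mu a/n$ apart. All of them lie in $U(\bar y,2\mu a)$, and the resulting lift is $2\mu$-Lipschitzian.

For large $n$, the continuity assumption forces distinct preimages to be at least $n^{-2}$ apart. Hence $f$ is $O(\log^\beta n)$-Lipschitzian on them, and the tree embeds into $\ell_2$ with distortion $O(\log^\beta n)$. By Bourgain's theorem [6], this distortion is at least a constant multiple of $\sqrt{\log n}$. □

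We do not determine the optimal modulus between $s\sqrt{\log(1/s)}$ and $\omega(s)$.

## 4. Lipschitzian Stability of Variational Systems

We now seek small perturbations that make a given base regular. By Lemma 2.1, the rate of openness of a bounded mapping cannot stay away from zero on all of $Y$. We confine the small rates to a discrete family of balls, on which the base will be made constant in $y$. Inside each ball, critical points are removed by pushing them along a closed ray. This idea comes from the negligibility technique of Bessaga [5], which also underlies [1, 2].

**LEMMA 4.1.** *Let $r\colon Y\to(0,\infty)$ be $(1/100)$-Lipschitzian. Then there are continuous mappings $g\colon Y\to\frac45B$ and $\kappa\colon Y\to(0,\infty)$ satisfying (3.9), and a 6-Lipschitzian mapping $\Phi\colon Y\to Y$ with $\|\Phi(y)-y\|\le r(y)$, such that at each $y$ either $\Phi$ is locally constant or $\kappa(y)\ge1/(30r(y))$.*

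*Proof.* Choose a maximal family of disjoint open balls with centers $y_i$ and radii $2r_i$, where $r_i:=r(y_i)$. The balls $U(y_i,r_i)$ form a discrete family. By maximality, each $y$ satisfies $\|y-y_i\|\le4.1r_i$ for some $i$.

On $U(y_i,r_i)$ put

$$\Phi(y):=y_i+\Big(2-\frac{r_i}{\|y-y_i\|}\Big)^+(y-y_i),\qquad\Phi(y_i):=y_i,$$

and let $\Phi$ be the identity elsewhere. This mapping satisfies the stated estimates and is constant on each $U(y_i,r_i/2)$.

Let $p\colon[0,\infty)\to Y$ be affine between consecutive integers, with $p(k)=e_{k+1}/12$. Then $\|p\|\le1/4$, and (2.3) together with biorthogonality gives

$$\tfrac1{48}\min\{1,|\tau-\tau'|\}\le\|p(\tau)-p(\tau')\|\le|\tau-\tau'|.$$

Hence the union $P$ of the curves $y_i+r_ip([0,\infty))$ is closed, and the parameter $\tau$ is a continuous function on $P$. Define

$$h(y):=\inf_{i,\ \tau\ge0}\Big\{\frac{\|y-y_i-r_ip(\tau)\|}{r_i}+e^{-\tau}\Big\}.$$

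Then $0\le h\le5$. Every term with value at most $6$ has $r(y)/2\le r_i\le2r(y)$, so $h$ is locally Lipschitzian.

To estimate the slope of $h$ at $y$, take a minimizing sequence of curve points. If these points stay away from $y$, as they must when $y\notin P$, moving toward them gives $|\nabla h|(y)\ge1/(2r(y))$. Otherwise $y=y_i+r_ip(\tau)$ and $h(y)=e^{-\tau}$. Moving forward along the curve then gives $|\nabla h|(y)\ge e^{-\tau}/r_i$. Thus $|\nabla h|$ is locally bounded away from zero.

By (2.2), the function $|\nabla h|/15$ has a positive continuous minorant $\kappa'$. Take a continuous $\lambda\colon Y\to[0,1]$ that vanishes on $P$ and equals $1$ outside the interiors of the balls $U(y_i,r_i/2)$. It remains to apply Theorem 3.5 with

$$\sigma:=\frac23-\frac h{15},\qquad\kappa:=\max\Big\{\kappa',\frac{\lambda}{30r}\Big\}.\qquad\square$$

The next theorem is the second main result. Its equicontinuity assumption is automatic when the parameter space is compact. It also holds for continuous bases of the form $f_1(y)+f_2(x)$.

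**THEOREM 4.2.** *Let $X$ be a metric space, $Y$ an infinite-dimensional Banach space, and $Z$ a separable Banach space. Let $f\colon X\times Y\to Z$ be continuous, and let the family $\{f(x,\cdot)\mid x\in X\}$ be equicontinuous at each point of $Y$. Then for every continuous $\varepsilon\colon Y\to(0,\infty)$ there is a continuous $\tilde f\colon X\times Y\to Z$ such that*

$$\|\tilde f(x,y)-f(x,y)\|\le\varepsilon(y)\quad\text{for all }(x,y),$$

*and the solution map*

$$\Sigma(x,z):=\{y\in Y\mid\tilde f(x,y)=z\}$$

*is Lipschitz-like around every point of its graph.*

*Proof.* We first approximate $f$ by a locally Lipschitzian base. By equicontinuity, there are a locally finite, locally Lipschitzian partition of unity $\{\chi_\nu\}$ on $Y$ and points $y_\nu$ such that

$$\|f(x,y)-f(x,y_\nu)\|\le\varepsilon(y_\nu)/20,\qquad\varepsilon(y_\nu)\le2\varepsilon(y)$$

for all $x\in X$ and $y\in\operatorname{supp}\chi_\nu$. Using partitions of unity on $X$, choose locally Lipschitzian mappings $a_\nu\colon X\to Z$ within $\varepsilon(y_\nu)/20$ of $f(\cdot,y_\nu)$. Then

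$$f_1(x,y):=\sum_\nu\chi_\nu(y)a_\nu(x)$$

is locally Lipschitzian and lies within $\varepsilon(y)/5$ of $f(x,y)$. When two supports meet, the corresponding difference $a_\nu-a_{\nu'}$ is bounded on $X$. Hence $f_1(x,\cdot)$ is locally Lipschitzian uniformly in $x$.

Let $\varepsilon_1$ be a positive 1-Lipschitzian minorant of $\varepsilon/4$. By (2.2) we can choose a positive $(1/100)$-Lipschitzian function $r$ so small that, on each ball $U(y,2r(y))$, the mappings $f_1(x,\cdot)$ have a common Lipschitz modulus $L(y)\ge1$ with

$$L(y)r(y)\le10^{-4}\varepsilon_1(y). \tag{4.1}$$

Take $g,\kappa,\Phi$ from Lemma 4.1, put $\varepsilon_0:=\varepsilon_1\circ\Phi$, and define

$$\tilde f(x,y):=f_1(x,\Phi(y))+\varepsilon_0(y)g(y).$$

By (4.1) we have $\varepsilon_1/2\le\varepsilon_0\le2\varepsilon_1$ and $\|\tilde f(x,y)-f(x,y)\|\le\varepsilon(y)$.

We claim that

$$\big|\nabla\|z-\tilde f(x,\cdot)\|\big|(y)\ge\varepsilon_0(y)\kappa(y)/6\quad\text{whenever }z\ne\tilde f(x,y). \tag{4.2}$$

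Let $e$ be the unit vector in the direction of $z-\tilde f(x,y)$. For small $s>0$ the point $g(y)+se$ lies in $B$. So (3.9) provides $u$ with

$$g(u)=g(y)+se,\qquad\|u-y\|\le3s/\kappa(y).$$

Write $\tilde f(x,u)=\tilde f(x,y)+\varepsilon_0(y)se+w$, where

$$w=f_1(x,\Phi(u))-f_1(x,\Phi(y))+\big(\varepsilon_0(u)-\varepsilon_0(y)\big)g(u).$$

If $\Phi$ is locally constant at $y$, then $w=0$ for small $s$. Otherwise $\kappa(y)\ge1/(30r(y))$, and (4.1) gives

$$\|w\|\le12L(y)\|u-y\|\le1080\,L(y)r(y)s\le\varepsilon_0(y)s/2.$$

In either case the distance to $z$ decreases by at least $\varepsilon_0(y)s/2$. This proves (4.2).

Now fix $\bar y\in\Sigma(\bar x,\bar z)$. The right-hand side of (4.2) is at least some $m>0$ near $\bar y$. Near $(\bar x,\bar y)$ the mapping $\tilde f$ is Lipschitzian in $x$, with a modulus $\ell$ independent of $y$. If $(x,z)$ and $(x',z')$ are near $(\bar x,\bar z)$ and $y\in\Sigma(x,z)$ is near $\bar y$, then Lemma 2.1 yields

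$$\operatorname{dist}\big(y;\Sigma(x',z')\big)\le\frac{\|z'-\tilde f(x',y)\|}m\le\frac{\|z'-z\|+\ell\,d(x,x')}m.\qquad\square$$

The same perturbed base serves for all fields in (1.1) that do not depend on the decision variable.

**COROLLARY 4.3.** *Let $\tilde f$ be the base given by Theorem 4.2. For $Q\colon X\rightrightarrows Z$ put*

$$S(x):=\{y\in Y\mid0\in\tilde f(x,y)+Q(x)\}.$$

*If $\bar y\in S(\bar x)$ and $Q$ is Lipschitz-like around $(\bar x,-\tilde f(\bar x,\bar y))$, then $S$ is Lipschitz-like around $(\bar x,\bar y)$.*

*Proof.* For $(x,y)\in\operatorname{gph}S$ near $(\bar x,\bar y)$, the point $z:=-\tilde f(x,y)\in Q(x)$ is near $-\tilde f(\bar x,\bar y)$. For $x'$ near $\bar x$ choose $z'\in Q(x')$ with $\|z'-z\|\le\ell\,d(x,x')$, where $\ell$ is a fixed constant. Since $y\in\Sigma(x,-z)$ and $\Sigma(x',-z')\subset S(x')$, the assertion follows from Theorem 4.2. □

Finally, the approximation property characterizes infinite dimensionality of the decision space.

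**COROLLARY 4.4.** *Let $Y$ be any Banach space and $Z\ne\{0\}$ a separable Banach space. The following are equivalent:*

(a) *$\dim Y=\infty$.*

(b) *Every continuous mapping from $Y$ to $Z$ is a uniform limit of continuous mappings that are metrically regular around each point of $Y$.*

*Proof.* Theorem 4.2 with a one-point parameter space gives (a)⇒(b). Suppose that $\dim Y<\infty$, and choose $z_0\in Z$ and $z^*\in Z^*$ with $\langle z^*,z_0\rangle=1$. If a continuous $\tilde f$ is at a finite uniform distance from $y\mapsto\|y\|z_0$, then $\langle z^*,\tilde f\rangle$ is coercive and attains its minimum. At a minimizer $\tilde f$ is not open, and hence it is not metrically regular. □

By [11, Theorem 3.3], when $X$ is a Banach space the solution maps $\Sigma$ of Theorem 4.2 are partially sequentially normally compact and satisfy the mixed coderivative condition $D_M^*\Sigma((x,z),y)(0)=\{0\}$ at all points of their graphs. For continuous bases, infinite-dimensional $Y$, and separable $Z$, these conditions therefore impose no relation between $Y$ and $Z$.
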